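# Universal Approximation by Linear Equivariant Message Passing and by Two-Center Tight Binding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that equivariant message passing needs no nonlinearity to be universal at a fixed angular degree. Our networks consist of a type embedding, equivariant convolutions on a cutoff graph, and a linear readout. They contain no activation, gate, normalization, or product of features. Suppose that no atom has more than $\kappa$ neighbors at a common distance. Then deep networks with features of degree at most $\kappa$ approximate every continuous invariant function of a finite-hop environment, uniformly in the number of atoms. Degree $\kappa-1$ does not suffice. The proof uses a convolution whose null space splits into orbitals on single atoms and is isolated by a uniform spectral gap. Finally, tight binding inherits the result: the band energy of an orthogonal two-center Hamiltonian, together with a nonnegative pair potential and atomic constants, approximates every short-range potential energy surface with arbitrarily small error per atom.

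## 1. Introduction

Equivariant interatomic potentials combine two kinds of operations [22, 1]. Convolutions move features along bonds and are linear in the features. Gates and tensor products combine features nonlinearly. Ming and Wang [13] showed that the second kind can be postponed to the end. Their bilinear-readout equivariant message-passing network (BREMP) has $T$ linear layers followed by a network of Clebsch–Gordan products. It is universal on configurations with at most $\kappa$ neighbors on each shell. Their construction uses message features of degree $T(\kappa-1)+1$ and a readout whose hidden degree may depend on the target and the accuracy. This paper asks whether that readout is needed at all.

Networks that are linear in the features have been analyzed on fully connected clouds of $N$ points. Dym and Maron [7] proved that they are universal when depth and angular degree grow together. Hordan et al. [9] showed that degree $18N^2-18N+9$ suffices for such networks to separate point clouds. Linear message passing has also been interpreted through body-ordered expansions [14, 1].

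The completeness results at low degree that we know of use nonlinear operations. They cover generic sparse graphs [19] and all fully connected clouds [6]. A linear network faces a specific obstacle. Its output is a sum over walks, and a many-body function of one neighborhood requires walks that keep returning to the center. The only record of the direction from which a walk arrived is a feature of bounded degree, which has limited angular resolution.

The same question arises in electronic structure. A symmetric equivariant convolution is the hopping part of a two-center tight-binding Hamiltonian [17]. Such models are commonly extended by environment-dependent hopping [20], three-body terms [8], or many-body repulsion [18]. Thomas, Chen, and Ortner [21] approximate tight-binding energies by body-ordered potentials. We know of no converse theorem describing the energies that two-center models can approximate.

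We consider three questions. First, is linear message passing on a cutoff graph universal at a fixed degree? Second, what is the least such degree? Third, is two-center tight binding universal? Theorems 5.1 and 6.4 and Proposition 5.3 give the following answers.

**Main result.** *Consider a compact class of configurations, of arbitrary size, with a positive minimal distance and at most $\kappa$ neighbors on each shell. Assume that a common number of hops covers the physical range. Linear networks with features of degree at most $\kappa$ approximate every atomic energy uniformly on this class, and no smaller degree works for all such classes. Two-center tight-binding models of degree $\kappa$ approximate the total energy with arbitrarily small error per atom. If the degree is unrestricted, classical Slater–Koster models suffice.*

The degree of the networks is thus independent of the target, its range, the accuracy, and the system size. For fully connected clouds of $N$ distinct points, degree $N-1$ suffices. The price of removing the nonlinearity is depth, which must grow with the accuracy.

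The models are defined in §2, and §3 proves an intersection property for linear spans of rotations. In §4 we show that convolutions generate every local equivariant operator that acts atom by atom. This is applied to networks in §5 and to tight binding in §6. Limitations and open problems are collected in §7.

## 2. Setting and network architectures

### 2.1. Configurations and target functions

Fix a finite set $\mathcal Z$ of types and lengths $0<r_{\min}<r_c\le R_c$. A *configuration* is a finite or infinite set of atoms $x\in\mathbb R^3$, with types $z_x\in\mathcal Z$ and mutual distances at least $r_{\min}$. Distinct atoms are *neighbors* if their distance is less than $r_c$. We write $\hat x=x/|x|$.

A configuration $\omega$ is *rooted* if it has an atom at the origin. For each $x\in\omega$, the translate $\omega-x$ is again rooted. We say that $\omega_n\to\omega$ if
$$\sum_{x\in\omega_n}f(x,z_x)\to\sum_{x\in\omega}f(x,z_x)$$
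for every compactly supported continuous $f$. The rooted configurations then form a compact metrizable space.

**Definition 2.1 (Admissible class).** Let $\kappa\ge1$. A closed set $\Omega$ of rooted configurations is *$\kappa$-admissible* if it is invariant under rotations and changes of root, and no root has more than $\kappa$ neighbors at a common distance.

The last condition is the $\kappa$-genericity of [13]. The set of all rooted configurations is admissible for some $\kappa$. A periodic crystal, or a compact family of $N$-atom configurations, generates a $\kappa$-admissible class whenever it satisfies the shell bound.

The *$t$-hop environment* $\omega^{[t]}$ consists of the root and all typed atoms reachable from it in at most $t$ steps between neighbors. A function on $\Omega$ is *$t$-local* if it depends only on $\omega^{[t]}$.

Fix a continuous envelope $\chi$ that is positive on $[0,r_c)$ and zero beyond. Let $w_t(x,y)$ be the entries of the $t$-th power of the matrix $(\chi(|x-y|))_{x,y\in\omega}$, whose diagonal is included. The measure
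$$\nu_t(\omega)=\sum_{x\in\omega}w_t(0,x)\,\delta_{(x,z_x)} \tag{2.1}$$
is weakly continuous in $\omega$ and rotates with $\omega$. It determines $\omega^{[t]}$ and is determined by it. Hence $\Omega_t=\nu_t(\Omega)$ is compact and metrizable. The continuous $t$-local functions are exactly the continuous functions of $\nu_t$.

An *atomic energy* is a continuous $O(3)$-invariant function $\varepsilon$ of a rooted configuration that depends only on the atoms with $|x|<R_c$. Every target in the space $\mathcal F^0_{R_c}$ of [13] defines such a function. A set $A\subseteq\Omega$ satisfies the *coverage condition* if, for some $T$,
$$\{x\in\omega:|x|<R_c\}\subseteq\omega^{[T]}\qquad\text{for all }\omega\in A. \tag{2.2}$$
This is automatic when $R_c=r_c$.

### 2.2. Linear networks

Let $V_l$ be the real irreducible representation of $SO(3)$ of degree $l$. Fix a maximal degree $L$, and let $V$ be the complexification of $V_0\oplus\dots\oplus V_L$, with unitary action $D(g)$. Write $Q_l$ for the projector onto degree $l$ and $e_0$ for the unit scalar. Rotations act on $\operatorname{End}V$ by conjugation.

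A *filter* is a continuous map $K:(\mathbb R^3\setminus\{0\})\times\mathcal Z^2\to\operatorname{End}V$ that vanishes for $|r|\ge r_c$ and satisfies
$$K(gr;z,z')=D(g)K(r;z,z')D(g)^*,\qquad g\in SO(3).$$
Since $D(g)$ is real, the real and imaginary parts of a filter are filters. Real filters are precisely the usual sums of radial functions times Clebsch–Gordan couplings with spherical harmonics of $\hat r$ [22, 16]. All coupling paths between degrees at most $L$ are allowed, so these harmonics have degree at most $2L$.

**Definition 2.2 (Linear network).** A *linear network* of degree $L$ and depth $n$ has finitely many channels $c$ and real filters $K^{[s]}_{cc'}$. It computes
$$
\begin{aligned}
h^{[0]}_{x,c}&=\mathrm{Embed}_c(z_x)\,e_0,\\
h^{[s+1]}_{x,c}&=h^{[s]}_{x,c}+\sum_{c'}\sum_{y\ne x}K^{[s]}_{cc'}(y-x;z_x,z_y)\,h^{[s]}_{y,c'},\qquad 0\le s<n,\\
\varepsilon_\theta(\omega)&=\sum_c \gamma_c\,e_0^*h^{[n]}_{0,c},
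\end{aligned}
$$
with a real embedding table and real readout weights $\gamma_c$.

**Remark 2.3 (Relation to the BREMP).** For one atom type, this is a BREMP with a linear readout. Restricting the radial functions to the form $\chi p$ of [13] does not affect our results, because these are uniformly dense. For several types we let the radial functions depend on the type pair, as in DPA4 [12]. Without any type dependence in the layers, the output would be additive in the types, and even a general pair energy could not be approximated.

### 2.3. The convolution algebra

We regard a layer as a family of block matrices $a=(a_\omega)_{\omega\in\Omega}$, with blocks $a_\omega(x,y)\in\operatorname{End}V$ indexed by atoms. Two kinds of families occur.

- A *convolution* has blocks $K(y-x;z_x,z_y)$ for $x\ne y$ and zero diagonal.
- A *self-interaction* has blocks $\delta_{xy}\sum_l\lambda_l(z_x)Q_l$.

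Both kinds are closed under adjoints. Let $\mathcal A_0$ be the complex algebra they generate, and let $\mathcal A$ be its closure in the submultiplicative norm
$$\|a\|=\sup_{\omega\in\Omega}\max\Big\{\sum_y\|a_\omega(0,y)\|,\ \sum_y\|a_\omega(y,0)\|\Big\}. \tag{2.3}$$
This norm controls the action on bounded features in configurations of any size.

For $a\in\mathcal A$, the map $a(\omega):=a_\omega(0,0)$ is continuous and equivariant, and $a_\omega(x,x)=a(\omega-x)$. We call $a$ *on-site* if all its off-diagonal blocks vanish. The on-site elements form a unital $C^*$-subalgebra
$$\mathcal O\subseteq C(\Omega;\operatorname{End}V),$$
on which (2.3) is the supremum norm. Our task is to show that $\mathcal O$ contains every continuous local equivariant map.

## 3. Linear spans of rotations

Throughout §3 and §4 we assume $L\ge\kappa$. For $\Gamma\subseteq SO(3)$, write
$$\langle\Gamma\rangle=\operatorname{span}_{\mathbb C}\{D(g):g\in\Gamma\}.$$
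In particular $\langle\emptyset\rangle=0$, and $\langle SO(3)\rangle$ consists of all matrices commuting with the $Q_l$.

Let $R_\theta$ be the rotation about $e_z$ through $\theta$. Then $D(R_\theta)=\sum_{|m|\le L}e^{im\theta}P_m$, where $P_m$ projects onto the span of unit vectors $e^{(l)}_m$, one in each degree $|m|\le l\le L$. A *frame* for $b\in S^2$ is a rotation $g_b$ with $g_be_z=b$. Define the *bond orbital* and its projector by
$$y_m(b)=(L-|m|+1)^{-1/2}\,D(g_b)\sum_{l=|m|}^Le^{(l)}_m,\qquad \Pi_m(b)=y_m(b)y_m(b)^*. \tag{3.1}$$
A change of frame multiplies $y_m(b)$ by a phase. Thus $\Pi_m$ is well defined, continuous, and equivariant.

We call $C(b,c)=\{g:gb=c\}=\{g_cR_\theta g_b^{-1}\}_\theta$ a *circle*. The elements of $\langle C(b,c)\rangle$ are the matrices
$$U=D(g_c)\Big(\sum_m\tau(m)P_m\Big)D(g_b)^*, \tag{3.2}$$
with an arbitrary *symbol* $\tau:\{-L,\dots,L\}\to\mathbb C$. They satisfy
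$$Uy_m(b)=\tau(m)\,y_m(c),\qquad y_m(c)^*U=\tau(m)\,y_m(b)^*. \tag{3.3}$$

In quaternion coordinates, circles are projective lines. The next lemma is an elementary counterpart of the regularity bound for subspace arrangements of Derksen and Sidman [4].

**Lemma 3.1.** *Let $C_0,\dots,C_n$ be distinct circles with $n\le2L$, such that no point of $C_0$ lies on two of the others. If $U_i\in\langle C_i\rangle$ and $\sum_iU_i=0$, then $U_0\in\langle C_0\cap(C_1\cup\dots\cup C_n)\rangle$.*

*Proof.* Represent rotations by unit quaternions up to sign. The matrix coefficients of $V_l$ are the harmonic forms of degree $2l$ on $\mathbb R^4$. The entries of $D$ therefore span the space $\mathcal P$ of complex forms of degree $2L$, restricted to $S^3$. For $U=\sum\lambda_gD(g)$ and $p\in\mathcal P$, the number $U(p)=\sum\lambda_gp(g)$ is consequently well defined. By duality, $U\in\langle\Gamma\rangle$ if and only if $U(p)=0$ for every $p\in\mathcal P$ vanishing on $\Gamma$.

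The circle $C(b,c)$ is the unit circle of the plane $\{q:qb=cq\}\subset\mathbb R^4$. Let $E_i$ be the plane of $C_i$. For $i\ge1$, each $E_0\cap E_i$ is zero or a line, and these lines are distinct.

Let $p\in\mathcal P$ vanish on these lines. If $p|_{E_0}=0$, then $U_0(p)=0$. Otherwise the binary form $p|_{E_0}$ is a product $\ell_1\cdots\ell_{2L}$ of complex linear forms. Since $n\le2L$, we can order them so that $\ell_i$ vanishes on $E_0\cap E_i$ for $1\le i\le n$. Extend each of these $\ell_i$ to a linear form on $\mathbb R^4$ vanishing on $E_i$, and extend the remaining factors arbitrarily. The product $\tilde p$ agrees with $p$ on $C_0$ and vanishes on the other circles. Hence
$$U_0(p)=U_0(\tilde p)=-\sum_{i\ge1}U_i(\tilde p)=0.\qquad\square$$

**Lemma 3.2.** *Let $n\le2L+1$.*

1. *The spans of $n$ pairwise disjoint circles form a direct sum.*
2. *The matrices of $n$ distinct rotations on one circle are linearly independent.*
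3. *For each $m$, the orbitals $y_m(b_1),\dots,y_m(b_n)$ of distinct directions are linearly independent.*

*Proof.* The first claim follows from Lemma 3.1. For the second, a product of $2L$ linear forms can vanish at $n-1$ of the rotations and not at the remaining one. For the third, apply every $Q_l$ to a relation $\sum_i\lambda_iy_m(b_i)=0$. This gives $\sum_i\lambda_iD(g_{b_i})P_m=0$. The terms lie in the spans of the disjoint circles $C(e_z,b_i)$, so each $\lambda_i$ is zero. $\square$

Call $\Gamma\subseteq SO(3)$ *sparse along $b$* if it meets at most $\kappa$ of the circles $C(b,c)$, $c\in S^2$, and meets each of them in the whole circle or in at most $\kappa$ points.

**Proposition 3.3 (Intersection of spans).** *If $\Gamma$ is sparse along $b$ and $\Gamma'$ is sparse along $b'$, then $\Gamma\cap\Gamma'$ is sparse along $b$ and*
$$\langle\Gamma\rangle\cap\langle\Gamma'\rangle=\langle\Gamma\cap\Gamma'\rangle. \tag{3.4}$$

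*Proof.* First, (3.4) holds for two subsets of one circle, each of which is the whole circle or has at most $\kappa$ points. This follows from Lemma 3.2(2), since $2\kappa\le2L+1$.

If $b'=\pm b$, the two sets lie on at most $2\kappa$ pairwise disjoint circles $C(b,c)$. Their intersection is sparse, and Lemma 3.2(1) reduces (3.4) to the case of one circle.

Suppose that $b'\ne\pm b$. Let $C_i$ be the circles $C(b,\cdot)$ meeting $\Gamma$, and let $C'_k$ be the circles $C(b',\cdot)$ meeting $\Gamma'$. A rotation is determined by the images of $b$ and $b'$, so $C_i\cap C'_k$ has at most one point. The set $Y=\bigcup_{i,k}(C_i\cap C'_k)$ therefore has at most $\kappa$ points on each of these circles. It contains $\Gamma\cap\Gamma'$, which is thus sparse.

Let $U=\sum_iU_i=\sum_kU'_k$, with $U_i\in\langle\Gamma\cap C_i\rangle$ and $U'_k\in\langle\Gamma'\cap C'_k\rangle$. At most $2\kappa$ circles occur, so Lemma 3.1 gives $U_i\in\langle Y\cap C_i\rangle$. The case of one circle then gives $U_i\in\langle\Gamma\cap Y\cap C_i\rangle$. Hence $U\in\langle\Gamma\cap Y\rangle$, and by symmetry $U\in\langle\Gamma'\cap Y\rangle$. The matrices $D(g)$, $g\in Y$, are independent by Lemma 3.2(1) and (2). It follows that $U\in\langle\Gamma\cap\Gamma'\rangle$. $\square$

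## 4. Completeness of the convolution algebra

Fix a $\kappa$-admissible class $\Omega$. We first construct on-site projectors as limits of polynomials in convolutions. We then show that these projectors generate all one-hop operators, and extend the result one hop at a time.

### 4.1. On-site spectral projectors

A *window* is an open interval $I$, with closure in $(0,r_c)$ and length at most $r_{\min}/2$, such that every root has at most $\kappa$ neighbors with distance in $I$.

**Lemma 4.1.** *Every $\rho\in[r_{\min},r_c)$ lies in a window. There is $0<\alpha\le1$ such that, for every window $I$, every $\omega\in\Omega$, and every $m$, the Gram matrix of $\{y_m(\hat x):x\in\omega,\ |x|\in I\}$ has spectrum in $[\alpha,\kappa]$. The same holds with $-\hat x$ in place of $\hat x$.*

*Proof.* If $\rho$ lay in no window, there would be configurations with $\kappa+1$ neighbors at distances tending to $\rho$. A limit configuration belongs to $\Omega$. By separation, it has $\kappa+1$ distinct neighbors at distance $\rho$, which is a contradiction.

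For two neighbors with distances in one window, $r_{\min}\le|x-x'|\le r_c|\hat x-\hat x'|+r_{\min}/2$. Their directions are therefore at least $r_{\min}/(2r_c)$ apart. Tuples of at most $\kappa$ directions with this separation form a compact set, so Lemma 3.2(3) gives $\alpha$. The upper bound holds because the orbitals are unit vectors. $\square$

The next construction is suggested by the Weaire–Thorpe model [23], whose spectral gap depends only on the local bonding. Orbitals orthogonal to all bond orbitals of an atom take no part in the hopping. They form a null space that splits atom by atom.

**Lemma 4.2.** *Fix $\omega,\omega'\in\Omega$, a radius $\rho\in[r_{\min},r_c)$, a type $z$, and an order $m$. There is an element of $\mathcal O$ whose value at $\omega$ is the orthogonal projector onto*
$$\operatorname{span}\{y_m(\hat x):x\in\omega,\ |x|=\rho,\ z_x=z\},$$
*and whose value at $\omega'$ is the corresponding projector for $\omega'$.*

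*Proof.* Choose a window $I\ni\rho$ containing no other neighbor distance of the two roots. Choose real continuous functions $\varphi_i$, $i\in\mathbb Z$, compactly supported in $I$, such that
$$\sum_i\varphi_i^2=1\ \text{ on }I,\qquad \varphi_i\varphi_{i'}=0\ \text{ for }|i-i'|\ge2,\qquad \varphi_0(\rho)=1.$$
Their supports accumulate at the endpoints of $I$.

Consider any configuration in $\Omega$. Let $\mathcal E$ be the set of ordered pairs $e=(x,y)$ with $|y-x|\in I$ and $z_y=z$. Write $r_e=y-x$ and
$$u_e=y_m(\hat r_e)\otimes(\varphi_i(|r_e|))_{i}\in V\otimes\ell^2(\mathbb Z).$$
Define maps from $\ell^2(\mathcal E)$ to square-summable features with values in $V\otimes\ell^2(\mathbb Z)$ by
$$S\delta_e=\delta_x\otimes u_e,\qquad \tilde S\delta_e=\delta_y\otimes u_e.$$
For pairs sharing their first atom, or sharing their second atom, Lemma 4.1 shows that
$$\Big\|\sum_e\lambda_eu_e\Big\|^2=\sum_i\Big\|\sum_e\lambda_e\varphi_i(|r_e|)\,y_m(\hat r_e)\Big\|^2$$
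lies between $\alpha\sum|\lambda_e|^2$ and $\kappa\sum|\lambda_e|^2$. Hence $S^*S$ and $\tilde S^*\tilde S$ have spectrum in $[\alpha,\kappa]$.

Set $B=S\tilde S^*$, and let $P$ be the orthogonal projector onto the range of $S$. This range is a direct sum over atoms, so $P$ has no blocks between distinct atoms. From $BB^*=S(\tilde S^*\tilde S)S^*$ we obtain $\alpha^2P\le BB^*\le\kappa^2P$. Consequently,
$$\big\|P-\big[1-(1-\kappa^{-2}BB^*)^n\big]\big\|_{\ell^2\to\ell^2}\le(1-\alpha^2/\kappa^2)^n. \tag{4.1}$$

As a matrix in the indices $i,i'$, the operator $B$ is tridiagonal. Its entries are the convolutions with filters $\varphi_i(|r|)\varphi_{i'}(|r|)\,\mathbf 1_{z_y=z}\,\Pi_m(\hat r)$. The $(0,0)$ entry of the bracket in (4.1) therefore belongs to $\mathcal A_0$, and its blocks vanish beyond distance $2nr_c$. A ball of that radius contains $O(n^3)$ atoms. Thus this entry converges to $P_{00}$ in the norm (2.3), with error $O(n^3(1-\alpha^2/\kappa^2)^n)$.

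It follows that $P_{00}\in\mathcal O$. Every pair in $\mathcal E$ starting at either of the two roots has length $\rho$, so $u_e=y_m(\hat r_e)\otimes\delta_0$ there. This gives the stated values. $\square$

### 4.2. One hop

An *intertwiner* from $\omega$ to $\omega'$ is a matrix $U\in\operatorname{End}V$ with $Ua(\omega)=a(\omega')U$ for every $a\in\mathcal O$. Its adjoint is an intertwiner from $\omega'$ to $\omega$. Let $\Gamma_t(\omega,\omega')$ be the set of rotations mapping $\omega^{[t]}$ onto $\omega'^{[t]}$ and preserving types. We will prove the following property for every $t\ge1$.

> $(\mathrm H_t)$ For all $\omega,\omega'\in\Omega$, every intertwiner from $\omega$ to $\omega'$ lies in $\langle\Gamma_t(\omega,\omega')\rangle$.

This property yields approximation through Kaplansky's Stone–Weierstrass theorem [11], [5, §11.1]. It states that a unital $C^*$-subalgebra of a unital type I $C^*$-algebra is the whole algebra if it separates the pure states.

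**Lemma 4.3.** *If $(\mathrm H_t)$ holds, then $\mathcal O$ contains every continuous equivariant $t$-local map $F:\Omega\to\operatorname{End}V$.*

*Proof.* Let $\mathcal B$ be the set of continuous maps $F$ satisfying $UF(\omega)=F(\omega')U$ for all $\omega,\omega'$ and all intertwiners $U$ between them. It is a $C^*$-algebra containing $\mathcal O$. It is of type I, since its irreducible representations have dimension at most $\dim V$.

Fix $\omega,\omega'$. The commutant of $\{a(\omega)\oplus a(\omega'):a\in\mathcal O\}$ consists of the $2\times2$ block matrices of intertwiners. By the double commutant theorem, $\mathcal O$ and $\mathcal B$ have the same image under evaluation at this pair. Every pure state of $\mathcal B$ extends to a pure state of $C(\Omega;\operatorname{End}V)$, and hence factors through evaluation at one point. Two pure states that agree on $\mathcal O$ are therefore equal. Kaplansky's theorem gives $\mathcal O=\mathcal B$.

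If $F$ is equivariant and $t$-local, then $D(g)F(\omega)=F(g\omega)D(g)=F(\omega')D(g)$ for all $g\in\Gamma_t(\omega,\omega')$. By $(\mathrm H_t)$, such a continuous $F$ belongs to $\mathcal B$. $\square$

**Proposition 4.4 (One-hop completeness).** *Property $(\mathrm H_1)$ holds.*

*Proof.* Let $U\ne0$ be an intertwiner from $\omega$ to $\omega'$. Since $\mathcal O$ contains the self-interactions, the root types agree and $U$ commutes with every $Q_l$.

Let $x$ be a neighbor of the root of $\omega$. Let $c$ range over the atoms of $\omega'$ with $|c|=|x|$ and $z_c=z_x$. By Lemma 4.2, for every $m$ there are coefficients with
$$Uy_m(\hat x)=\sum_c\tau_c(m)\,y_m(\hat c).$$
Applying $Q_l$ gives $UD(g_{\hat x})e^{(l)}_m=\sum_c\tau_c(m)D(g_{\hat c})e^{(l)}_m$ for all $l$ and $m$. By (3.2), $U\in\langle\Gamma^x\rangle$, where $\Gamma^x=\bigcup_cC(\hat x,\hat c)$. This set is sparse along $\hat x$.

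Repeated use of Proposition 3.3 gives $U\in\langle\bigcap_x\Gamma^x\rangle$. If the root has no neighbors, we read the intersection as $SO(3)$, and the conclusion still holds. The intersection is nonempty because $U\ne0$. Each of its elements maps the typed neighbors of the first root injectively into those of the second. The same argument for $U^*$ shows that the two roots have equally many neighbors. The intersection is therefore $\Gamma_1(\omega,\omega')$. $\square$

### 4.3. Multiple hops

An on-site operator at a neighbor can send each incoming message back along the bond by which it arrived. This supplies the returning walks described in §1.

**Lemma 4.5.** *Assume $(\mathrm H_t)$ for some $t\ge1$. Let $\psi$ be real, continuous, and compactly supported in a window $I$. Let $F:S^2\times\Omega_t\to\operatorname{End}V$ be continuous and equivariant, with $F(b,\nu)=\Pi_m(b)F(b,\nu)\Pi_{m'}(b)$ for fixed $m,m'$. Then $\mathcal O$ contains*
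$$\omega\longmapsto\sum_{x\in\omega\setminus\{0\}}\psi(|x|)^2\,F\big(\hat x,\nu_t(\omega-x)\big). \tag{4.2}$$

*Proof.* Choose a continuous $\xi$ with compact support in $I$, such that $0\le\xi\le1$ and $\xi=1$ on the support of $\psi$. For $\omega\in\Omega$, let $Y_m$ be the matrix with columns $\xi(|x|)y_m(-\hat x)$, indexed by the atoms with $|x|\in I$. Set
$$\Lambda=\operatorname{diag}\big(1-\xi(|x|)^2\big),\qquad W_m=Y_m(Y_m^*Y_m+\Lambda)^{-1}.$$
Lemma 4.1 gives $Y_m^*Y_m+\Lambda\ge\alpha$. We have $Y_m^*W_m=1-\Lambda(Y_m^*Y_m+\Lambda)^{-1}$, so the columns $W_{m,x'}$ satisfy
$$y_m(-\hat x)^*W_{m,x'}=\delta_{xx'}\qquad\text{whenever }\xi(|x|)=1. \tag{4.3}$$
Define
$$M(\omega)=\sum_{|x|\in I}W_{m,x}\Big[y_m(-\hat x)^*F\big(-\hat x,\nu_t(\omega)\big)\,y_{m'}(-\hat x)\Big]W_{m',x}^*.$$

A change of frames multiplies $W_{m,x}$ and $y_m(-\hat x)$ by the same phase. Thus $M$ is independent of the frames and is equivariant. Atoms with $\xi(|x|)=0$ can be omitted without changing $M$, so $M$ is continuous, including when atoms enter or leave the window. It is also $t$-local. Lemma 4.3 gives $M\in\mathcal O$.

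Let $K_m$ be the convolution with filter $\psi(|r|)\Pi_m(\hat r)$. By (4.3),
$$(K_mMK_{m'}^*)_\omega(x,x')=\delta_{xx'}\sum_{y\ne x}\psi(|y-x|)^2\,F\big(\widehat{y-x},\nu_t(\omega-y)\big).$$
This element of $\mathcal A$ is on-site and equals (4.2). $\square$

**Lemma 4.6.** *For $t\ge1$, property $(\mathrm H_t)$ implies $(\mathrm H_{t+1})$.*

*Proof.* Let $U\ne0$ be an intertwiner from $\omega$ to $\omega'$. By Proposition 4.4, it is a finite sum $\sum\lambda_gD(g)$ over $g\in\Gamma_1(\omega,\omega')$. In particular, the roots have the same type and equally many neighbors. If they have none, then $\Gamma_{t+1}=\Gamma_1$ and we are done.

Fix a neighbor $x$ of the first root. Let $X\subset\omega$ and $X'\subset\omega'$ be the shells of radius $|x|$. To $b\in X$ and $c\in X'$ attach the marks
$$\mu_b=(\hat b,\nu_t(\omega-b)),\qquad\mu'_c=(\hat c,\nu_t(\omega'-c)).$$

*The stabilizer of a mark.* The stabilizer $H$ of $\mu_x$ consists of rotations about $\hat x$. If $(\omega-x)^{[t]}$ lies on this axis, then $H$ contains all of them. Otherwise this connected environment contains an atom off the axis that neighbors an atom on the axis. The $H$-orbit of the former has $|H|$ points and lies on one shell of the latter. Hence $H$ is either the full circle group or cyclic of order at most $\kappa$. It follows that
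$$\Gamma^x=\{g:g\mu_x=\mu'_c\text{ for some }c\in X'\}$$
is sparse along $\hat x$. We claim that $U\in\langle\Gamma^x\rangle$.

*Separation of the bonds.* Set
$$U_{cb}=\sum_{g:\,gb=c}\lambda_gD(g)\in\langle C(\hat b,\hat c)\rangle.$$
Then $U=\sum_cU_{cb}$ for each $b$, and $U=\sum_bU_{cb}$ for each $c$. Choose frames for $X$ and $X'$ separately. Whenever $\mu'_c$ lies in the orbit of $\mu_x$, fix $h_c$ with $h_c\mu_x=\mu'_c$ and use the frame $g_{\hat c}=h_cg_{\hat x}$. Let $\tau_{cb}$ be the symbol of $U_{cb}$ in these frames.

Apply Lemma 4.5 with $\psi(|x|)=1$ and with $\psi$ vanishing at all other neighbor distances of the two roots. Write
$$F(\mu_b)=f_b\,y_m(\hat b)y_{m'}(\hat b)^*,\qquad F(\mu'_c)=f'_c\,y_m(\hat c)y_{m'}(\hat c)^*.$$
Since $U$ intertwines (4.2), the identities (3.3) give
$$\sum_{c,b}\big(\tau_{cb}(m)f_b-\tau_{cb}(m')f'_c\big)\,y_m(\hat c)\,y_{m'}(\hat b)^*=0.$$
These rank-one matrices are independent by Lemma 3.2(3). In particular,
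$$\tau_{cx}(m)f_x=\tau_{cx}(m')f'_c\qquad\text{for all }c\in X'. \tag{4.4}$$

*Choice of $F$.* Take $m\equiv m'$ modulo $|H|$, which means $m=m'$ if $H$ is infinite. Then $F_0=y_m(\hat x)y_{m'}(\hat x)^*$ is fixed by $H$. Define $F(g\mu_x)=D(g)F_0D(g)^*$, and set $F=0$ on the other orbits that contain a mark $\mu'_c$. This is a continuous equivariant map on a finite union of compact orbits. Extend it by the Tietze theorem, average over $SO(3)$, and multiply on the left by $\Pi_m$ and on the right by $\Pi_{m'}$. The result satisfies the hypotheses of Lemma 4.5 and keeps the prescribed values.

For this choice $f_x=1$. If $\mu'_c$ is outside the orbit of $\mu_x$, then $f'_c=0$, and (4.4) with $m'=m$ gives $U_{cx}=0$. Otherwise $f'_c=1$, and (4.4) shows that $\tau_{cx}$ is constant on congruence classes. For finite $H$, it is then a combination of the characters $m\mapsto e^{2\pi ikm/|H|}$, so $U_{cx}\in\langle h_cH\rangle$. For infinite $H$, this inclusion holds because $h_cH=C(\hat x,\hat c)$. Summing over $c$ proves the claim.

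Proposition 3.3 now gives $U\in\langle\bigcap_x\Gamma^x\rangle$. A rotation in this intersection matches the neighbors of the two roots bijectively, together with their $t$-hop environments. The union of these environments is the $(t+1)$-hop environment. The rotation therefore belongs to $\Gamma_{t+1}(\omega,\omega')$. $\square$

**Theorem 4.7 (Completeness of the convolution algebra).** *Let $\Omega$ be $\kappa$-admissible and let $L\ge\kappa$. For every $t\ge1$, each continuous equivariant $t$-local map $\Omega\to\operatorname{End}V$, acting atom by atom, is a limit in the norm (2.3) of polynomials in convolutions and self-interactions.*

*Proof.* Proposition 4.4 and Lemma 4.6 give $(\mathrm H_t)$ by induction. Apply Lemma 4.3. $\square$

## 5. Universal approximation by linear networks

Applying an on-site operator to the constant scalar feature produces the required function of the environment.

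**Theorem 5.1 (Universal approximation without nonlinearity).** *Let $\Omega$ be $\kappa$-admissible and let $L\ge\kappa$. For every $T\ge1$, every continuous rotation-invariant $T$-local function $f:\Omega\to\mathbb R$, and every $\delta>0$, there is a linear network of degree $L$ with*
$$\sup_{\omega\in\Omega}|\varepsilon_\theta(\omega)-f(\omega)|<\delta.$$

*Proof.* Theorem 4.7 gives $a\in\mathcal A_0$ with $\|a-fQ_0\|<\delta$. Replacing $a$ by its real part preserves this bound. Splitting each factor into real and imaginary parts then expresses $a$ through real generators. A self-interaction next to a convolution can be absorbed into its filter. Thus $a$ is a real self-interaction plus finitely many products $K_n\cdots K_1$ of real convolutions.

Reserve channels $0,\dots,n$ for each product. Initialize channel $0$ with $e_0$ and the others with zero. Layer $s$ applies $K_s$ to channel $s-1$ and writes the result into channel $s$. Store the scalar part of the self-interaction in one further embedding channel. The readout sums this channel and the last channel of each product. Its output is $\sum_ye_0^*a_\omega(0,y)e_0$, which differs from $f(\omega)$ by at most $\|a-fQ_0\|$. $\square$

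The theorem applies, in particular, to the output of any continuous invariant message-passing potential with cutoff $r_c$, whatever its degree and nonlinearities. For physical targets it takes the following form.

**Corollary 5.2.** *Let $\Omega$ be $\kappa$-admissible, and let a closed set $A\subseteq\Omega$ satisfy (2.2). Linear networks of degree $\kappa$ approximate every atomic energy uniformly on $A$.*

*Proof.* We may replace $A$ by the compact set of its rotations. By coverage, the target factors through a continuous invariant function on $\nu_T(A)$. Extend this function to $\Omega_T$, average it over rotations, and apply Theorem 5.1. $\square$

The degree cannot be lowered. The argument uses the symmetry obstruction observed in [10, 2], applied to two coaxial rings as in [9].

**Proposition 5.3 (Sharpness).** *Let $L<\kappa$, and let $r_{\min}$ be sufficiently small in terms of $r_c$ and $\kappa$. There are a $\kappa$-admissible class satisfying (2.2) and an atomic energy that linear networks of degree $L$ cannot approximate on it.*

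*Proof.* Let $\omega_0$ consist of the root and two aligned horizontal regular $\kappa$-gons of radius $r_c/10$. Their centers lie on the vertical axis at heights $0.6r_c$ and $-0.7r_c$. For $\kappa=1$, each ring is one point off the axis. All atoms have the same type. Let $\omega_\theta$ be obtained by applying $R_\theta$ to the lower ring. Both rings neighbor the root, and there is no bond between them. These configurations generate a $\kappa$-admissible class, with coverage at $T=2$.

We show by induction on the layers that the features of the root and upper ring are independent of $\theta$, while those of the lower ring rotate by $D(R_\theta)$. The root feature and the total message from the lower ring to the root are fixed by $D(R_{2\pi/\kappa})$. Since $L<\kappa$, they have only components of order $0$ and are fixed by every $D(R_\theta)$. The next root feature is therefore independent of $\theta$, and so are the next features of the upper ring. All inputs to the lower ring rotate together, which completes the induction.

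Every network thus takes the same value at $\omega_0$ and $\omega_{\pi/\kappa}$. The least distance between the rings differs in these two configurations. Take a continuous bump $p\ge0$ concentrated at the smaller of the two distances. The atomic energy $\sum_{x,y}\chi(|x|)\chi(|y|)p(|x-y|)$ is positive at $\omega_0$ and zero at $\omega_{\pi/\kappa}$. $\square$

**Remark 5.4 (Depth).** Unbounded depth is also necessary. Place two neighbors at distances $0.6r_c$ and $0.7r_c$ from the root, at an angle $\theta$ near $\pi$. A linear network of degree $L$ and depth $n$ returns a trigonometric polynomial in $\theta$ of degree at most $2Ln$, whatever its width.

## 6. Universal approximation by tight-binding models

We now replace the network output by a trace, and express that trace as a band energy.

**Definition 6.1 (Two-center model).** A *two-center model* of degree $L$ assigns to each finite configuration $X$ a real symmetric Hamiltonian $H_X$ with a fixed even number of channels. Each entry between two channels is the sum of a fixed real self-interaction and a fixed real convolution. With $\lambda_1\le\dots\le\lambda_{2d}$ the eigenvalues of $H_X$, the energy is
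$$E_{\mathrm{TB}}(X)=\sum_{k=1}^{d}\lambda_k+\sum_{x\ne y}u(|x-y|;z_x,z_y)+\sum_xe(z_x).$$
Here $u\ge0$ is continuous and vanishes beyond $r_c$, and the $e(z)$ are constants. A filter has *Slater–Koster form* if it is also equivariant under inversion, acting by $(-1)^l$ in degree $l$. A model has this form if all its filters do.

The model is orthogonal, half filled, and not self-consistent. Neither its on-site terms nor its hopping terms depend on other atoms. In Slater–Koster form, the hopping is given by the classical $\sigma,\pi,\delta,\dots$ bond integrals [17].

**Lemma 6.2.** *Let $a$ be a real polynomial in real convolutions and self-interactions of degree $L$, and let $\delta>0$. There is a two-center model of degree $L$ with $|E_{\mathrm{TB}}(X)-\operatorname{tr}a_X|\le\delta|X|$ for all finite configurations $X$. It has Slater–Koster form if the convolutions do.*

*Proof.* Consider a product $K_1\cdots K_n$ of generators, padded by identities so that $n\ge3$. Use channels indexed by $\mathbb Z/n$, with matrix units $E_{ij}$. For $s\in\{\pm1\}^n$, set
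$$H_s=\sum_is_i\big(E_{i,i+1}\otimes K_i+E_{i+1,i}\otimes K_i^{\top}\big).$$
The coefficient of $s_1\cdots s_n$ in $\operatorname{tr}H_s^n$ comes from the $2n$ closed walks that go once around the cycle of channels. Each contributes $\operatorname{tr}(K_1\cdots K_n)$. Therefore
$$\sum_ss_1\cdots s_n\operatorname{tr}H_s^n=2^{n+1}n\operatorname{tr}(K_1\cdots K_n).$$
Hence $\operatorname{tr}a$ is a finite sum of terms $c\operatorname{tr}H^n$, with $c\in\mathbb R$ and $H$ symmetric and two-center.

Fix one term. The spectrum of $H$ lies in an interval $J$ independent of $X$. Choose $b\ge0$ so that $c\lambda^n-b\lambda^2$ is concave on $J$. Piecewise linear interpolation approximates this function uniformly by
$$a_0+a_1\lambda-\sum_k\gamma_k|\lambda-\mu_k|,\qquad\gamma_k\ge0.$$
The dimension of $H$ is a fixed multiple of $|X|$. Up to an arbitrarily small error per atom, $c\operatorname{tr}H^n$ therefore equals
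$$\operatorname{tr}(a_0+a_1H+bH^2)-\sum_k\operatorname{tr}\big|\gamma_k(H-\mu_k)\big|.$$
The first trace is a sum of atomic constants and the pair terms $b\|H(x,y)\|_{\mathrm F}^2$. These are nonnegative and depend only on the distance and the types.

Let $G$ be the direct sum of the matrices $\gamma_k(H-\mu_k)$ over all $k$ and all terms. The lower half of the spectrum of $G\oplus(-G)$ sums to $-\operatorname{tr}|G|$, so this is the required Hamiltonian. Every step preserves the degree and the Slater–Koster form. $\square$

The filters $\Pi_m$ used in §4 do not have Slater–Koster form when $m\ne0$. For that form we give a separate argument, in which the degree may grow. It recovers an environment from projections in random unknown directions, an idea familiar from tomography [15].

**Lemma 6.3.** *Let $\Omega$ be admissible and invariant under inversion. Let $f:\Omega\to\mathbb R$ be continuous, $O(3)$-invariant, and $T$-local. For every $\delta>0$ there are a degree $L$ and a real polynomial $a$ in real self-interactions and Slater–Koster convolutions with $\|Q_0aQ_0-fQ_0\|<\delta$.*

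*Proof.* The functions with this approximation property form a closed unital algebra $\mathcal S$. It suffices to find continuous $T$-local elements of $\mathcal S$ that are $O(3)$-invariant and separate the $O(3)$-orbits in $\Omega_T$.

*Construction.* Identify $V$ with the polynomials of degree at most $L$ in $n\in S^2$. Use the normalized surface measure, so that $e_0=1$. For a real polynomial $p$, multiplication by $\chi(|r|)p(n\cdot r)$ followed by projection onto $V$ is a Slater–Koster filter. Adding the self-interaction $\chi(0)p(0)$ allows steps of length zero.

Consider walks of $2qT$ such steps. Let $x_0,y_1,x_1,\dots,y_q,x_q$ be the atoms reached after $0,T,2T,\dots$ steps. A polynomial in the projections $n\cdot(y_i-x_0)$ and $n\cdot(x_i-x_0)$ is a sum of products of polynomials in the projections of single steps. Types can be selected by self-interactions. For large $L$, no truncation occurs when these products act on $e_0$. Hence the scalar kernel
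$$(x_0,x_q)\mapsto\sum_{\substack{y_1,\dots,y_q\\x_1,\dots,x_{q-1}}}\int_{S^2}\prod_{i=1}^qw_T(x_{i-1},y_i)\,w_T(y_i,x_i)\,p_i\big(n\cdot(y_i-x_0),z_{y_i}\big)\,\beta\big(n\cdot(x_i-x_0)\big)\,dn$$
is the kernel of some $Q_0aQ_0$ when $p_i$ and $\beta$ are polynomial. For continuous $p_i$ and $\beta$, it is a limit of such kernels in the norm (2.3).

Choose $0\le\beta\le1$ supported in $[-\eta,\eta]$, with $\beta(0)=1$. If some $x_i\ne x_0$, the integrand is supported on a band of measure at most $\eta/r_{\min}$. The number of walks from an atom is uniformly bounded. Letting $\eta\to0$ shows that $\mathcal S$ contains
$$\omega\mapsto\int_{S^2}\prod_{i=1}^q\Big(\int p_i\,d\sigma_{\omega,n}\Big)dn,\qquad \sigma_{\omega,n}=\sum_yw_T(0,y)^2\,\delta_{(n\cdot y,z_y)}. \tag{6.1}$$
These functions are continuous, $T$-local, and $O(3)$-invariant.

*Separation.* Suppose that all functions (6.1) agree at $\omega$ and $\omega'$. By the Stone–Weierstrass theorem, the random measures $\sigma_{\omega,n}$ and $\sigma_{\omega',n}$ have the same law. Almost every projection is injective on both environments. They therefore have equally many atoms of each type.

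Let $Y$ and $Y'$ be their matrices of positions, with rows sorted by type. List the support of each random measure in a uniformly random order within each type. This shows that $Y_\pi n$ and $Y'_\pi n$ have the same law, where $\pi$ is a uniform type-preserving permutation of the rows. Their characteristic functions at $s\zeta$ give
$$\sum_\pi\operatorname{sinc}\big(s|Y_\pi^\top\zeta|\big)=\sum_\pi\operatorname{sinc}\big(s|Y_\pi'^\top\zeta|\big).$$
The functions $s\mapsto\operatorname{sinc}(sr)$, $r\ge0$, are linearly independent. Hence
$$\prod_\pi\big(|Y^\top\zeta|^2-|Y_\pi'^\top\zeta|^2\big)=0\qquad\text{for every }\zeta.$$
One factor vanishes identically, so $YY^\top=Y'_\pi Y_\pi'^\top$ for some $\pi$. The two typed environments are thus related by an orthogonal matrix. The Stone–Weierstrass theorem on $\Omega_T/O(3)$ gives $f\in\mathcal S$. $\square$

**Theorem 6.4 (Universal approximation by tight binding).** *Let $\Omega$ be $\kappa$-admissible and satisfy (2.2). For every atomic energy $\varepsilon$ and every $\delta>0$, there is a two-center model such that*
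$$\Big|E_{\mathrm{TB}}(X)-\sum_{x\in X}\varepsilon(X-x)\Big|\le\delta|X|\qquad\text{for every finite }X\in\Omega.$$
*The model can be chosen to have degree $\kappa$. Alternatively, it can be chosen in Slater–Koster form, with a degree that may depend on $\Omega$, $\varepsilon$, and $\delta$.*

*Proof.* Replacing $\Omega$ by $\Omega\cup(-\Omega)$ preserves the hypotheses. By coverage, $\varepsilon$ is $T$-local. Use Theorem 4.7 and take real parts in the first case, and use Lemma 6.3 in the second. In both cases we obtain a real polynomial $a$ in the permitted generators with $\|a-\varepsilon Q_0\|<\delta/2$. Then
$$\Big|\operatorname{tr}(Q_0aQ_0)_X-\sum_x\varepsilon(X-x)\Big|\le\delta|X|/2.$$
Apply Lemma 6.2 to $Q_0aQ_0$ with tolerance $\delta/2$. $\square$

**Remark 6.5 (A lower bound for the orbitals).** Two-center models with $2L<\kappa$ fail on the configurations $\omega_\theta$ of Proposition 5.3. Eliminate the lower ring from $\lambda-H$ by a Schur complement, for nonreal $\lambda$. The determinant of the eliminated block is independent of $\theta$. Its contribution at the root is $D(R_\theta)\Sigma(\lambda)D(R_\theta)^*$, where $\Sigma(\lambda)$ commutes with $D(R_{2\pi/\kappa})$. Orders differ by at most $2L<\kappa$, so $\Sigma(\lambda)$ commutes with every $D(R_\theta)$. The spectrum and the pair energy are therefore independent of $\theta$. The total energy of the target in that proposition is not.

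## 7. Discussion and perspective

Equivariant convolutions alone suffice for universal approximation of atomic energies. On classes with shell multiplicity at most $\kappa$, the least feature degree that always works is exactly $\kappa$, and the approximation is uniform over all system sizes. Theorem 4.7 gives the underlying reason: two-center operators generate every local equivariant on-site operator.

For tight binding, the method of moments [3] expands a band energy in closed walks. Theorem 6.4 shows that, with sufficiently many orbitals, these walks approximate every short-range energy satisfying the coverage condition. The two-center form therefore places no limit on the attainable accuracy of such energies. The Hamiltonians constructed here are large, however, and we do not claim that they describe the true electronic states.

Our networks and the BREMP use different resources. The construction of [13] needs only as many message-passing layers as there are hops, and uses harmonics of degree at most $\kappa$ in its filters. Ours has a fixed feature degree and no nonlinear operation, but it uses unbounded depth and filter harmonics up to degree $2\kappa$. The projectors of Lemma 4.2 converge exponentially in the depth. Lemma 4.3 is not constructive, so we obtain no overall rate, and we do not control forces.

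Two questions about tight binding remain open. The least universal orbital degree lies between $\lceil\kappa/2\rceil$ and $\kappa$, and we have not determined it. We also do not know whether the Slater–Koster form and a degree bounded in terms of $\kappa$ can be imposed together.
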